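# Multi-Armed Bandits With Imperfect Probes: Near-Minimax Regret for Independent Arms With Unknown Monotone Calibration

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a multi-armed bandit with probes, an agent can pay for information about the current rewards before it pulls an arm. We study imperfect probes, which return a score rather than the reward. The $K$ arms are independent, and the mean reward of an arm is an unknown monotone function of its score. The score distribution and the noise are unknown as well, and only the pulled arm reveals its reward. We show that the regret over $T$ rounds against the optimal adaptive probing strategy can be kept to $\tilde O(\sqrt{KT})$, for any number of probes per round and any known probing constraints. This is the rate of the bandit problem without probes, although a nonparametric function must be learned for every arm. When a probe returns $d$ scores whose mutual dependence is bounded, the regret is $\tilde O(K^{1/D}T^{1-1/D})$ with $D=\max(d,2)$. These rates are optimal up to logarithmic factors even with one probe per round (for $K\ge20$ when $d\ge3$). If independence, monotonicity, or the bound on dependence is dropped, the exponent of $T$ increases. The guarantees are statistical: we do not claim that the algorithm is computationally efficient.**

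***Index Terms*— Multi-armed bandits, probing, imperfect predictions, isotonic regression, minimax regret.**

## I. Introduction

In the multi-armed bandit problem, an agent repeatedly pulls one of $K$ arms and learns from the rewards it collects. Elumar, Tekin, and Yağan [1] let the agent first *probe* one arm at a cost, which reveals that arm's current reward. They obtain regret $O(\sqrt{KT\log T})$ against the best way of probing and pulling. Their main motivation is advice from a human expert or a machine learning model. Such advice is never exact, and [1] leaves imperfect probes as an open direction, along with the analysis of multiple probes.

Imperfect probes change what has to be learned. An exact probe tells the agent what the arm is worth. A score must first be *calibrated*, that is, converted into an expected reward. The agent receives data for this conversion only when it pulls the arm, so the data depend on how it has interpreted earlier scores.

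A natural assumption on a predictor is that a better score does not mean a worse expected reward. Under this assumption, calibration is isotonic regression, whose error after $n$ samples is of order $n^{-1/3}$. Accordingly, bandits with monotone rewards and a shared scalar context have minimax regret $\tilde\Theta(T^{2/3})$ [11]. One might expect imperfect probes to have the same price.

We show that they do not when the arms are independent. An optimal strategy then pulls an arm with a probability that is monotone in that arm's score. Its value therefore depends on the calibration only through averages over sets of the form "the best fraction $u$ of scores", and these averages can be estimated at the parametric rate. The difficulty is to estimate them for all adaptive strategies at once, from bandit feedback, with unknown score distributions, and without paying for the number of probes.

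### A. Applications

A system that routes requests to servers may pay for forecasts of their service quality, while it observes the actual quality only at the chosen server. A transmitter may sense several channels in sequence without knowing how a sensed power level translates into throughput. In both cases the direction of the score is known, but its meaning is not. Our model applies when the servers or channels fluctuate independently.

### B. Contributions

1. **Formulation:** We consider independent arms whose probes have unknown monotone calibration. The agent may probe adaptively under any known constraints, with known total cost at most $K$ per round.
2. **Regret Upper Bound:** We give an algorithm, REP, with regret $O(\sqrt{KT}\log^3T)$ for scalar scores. No smoothness, margin, density, or finite support is assumed. For $d$ scores per probe with bounded dependence, its regret is $\tilde O(K^{1/D}T^{1-1/D})$, where $D=\max(d,2)$ (Theorem 6).
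3. **Regret Lower Bound:** We match these rates up to logarithmic factors under the single-probe rules of [1], for probing cost at most $1/8$ and, if $d\ge3$, for $K\ge20$ (Theorem 7). Thus a second predictor leaves the exponent of $T$ unchanged, while a third raises it to $2/3$.
4. **Role of the Assumptions:** Without independence across arms, the regret can be $\Omega(T^{(d+1)/(d+2)})$. Without monotonicity, or without the bound on dependence, it can be linear (Proposition 8).

## II. Problem Statement

The main notation is collected in Table I.

**TABLE I: Notations**

| Symbol | Meaning |
|---|---|
| $s_i,\ r_i$ | Signal and reward of arm $i$ |
| $P_i,\ \mu_i$ | Law of $s_i$ and mean of $r_i$ |
| $f_i(s)$ | $\mathbb E[r_i\mid s_i=s]$ |
| $d,\ D$ | Number of scores in a signal, and $\max(d,2)$ |
| $\nu^*$ | Optimal expected net reward per round |
| $Q_i^\pi(s)$ | Quantile of $s$ in the ranking used by policy $\pi$ |
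| $q_i^\pi$ | Probability of probing arm $i$ |
| $z_i^\pi$ | Probability of pulling arm $i$ without probing it |
| $y_i^\pi(u)$ | Probability of probing and pulling arm $i$, given that its quantile is $u$ |

### A. Multi-Armed Bandit Model With Imperfect Probes

Let $T\ge K\ge2$. In round $t$, arm $i\in[K]$ draws a *signal* $s_i(t)\in\mathbb R^d$ and a reward $r_i(t)\in[0,1]$ from an unknown joint law. These pairs are independent across arms and rounds. The coordinates $s^{(1)},\dots,s^{(d)}$ of a signal are its *scores*.

The agent probes arms one at a time and sees their signals. It then pulls one arm, probed or not, and sees that arm's reward. The resulting *play* $a=(i_1,\dots,i_l;j)$ lists the $l\ge0$ distinct probed arms and the pulled arm. It must belong to a known nonempty set $\mathcal A$, and it has a known cost $c(a)\in[0,K]$. The net reward is $r(t)=r_j(t)-c(a)$.

This covers per-probe costs, budgets, and order constraints. The *single-probe rules* of [1] allow all plays with $l\le1$, at cost $cl$.

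Let $\nu^*$ be the supremum of the expected net reward over all adaptive one-round strategies that know the laws. The expected regret is
$$R_T=T\nu^*-\mathbb E\sum_{t=1}^Tr(t).$$
By convention, small scores are good. An exact probe is the case $s_i=-r_i$.

*Assumption 1 (Monotone Calibration):* Each $f_i:\mathbb R^d\to[0,1]$ is nonincreasing in every coordinate.

*Assumption 2 (Bounded Dependence Within a Signal):* There is a known $\kappa\ge1$ such that each $P_i$ and its marginals $P_i^{(j)}$ satisfy
$$P_i\le\kappa\bigotimes_{j=1}^dP_i^{(j)},\qquad \mathbb P(s_i\le x)\ge\frac1\kappa\prod_{j=1}^d\mathbb P\big(s_i^{(j)}\le x^{(j)}\big)\quad\text{for all }x.$$

Assumption 2 always holds when $d=1$, with $\kappa=1$. For an example with $d\ge2$, take Bernoulli rewards with means in $[p,1-p]$. Let the scores be independent given the reward, with nonincreasing likelihood ratios of reward $1$ to reward $0$. Then both assumptions hold with $\kappa=2p^{1-d}$.

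Throughout, $\tilde O$ hides powers of $\log T$ and constants that depend on $d$ and $\kappa$.

### B. Monotone Policies

The agent attaches an independent uniform tag to each score and uses it to break ties. We may therefore treat the scores as atomless. Conditioning on the tags shows that Assumption 2 is preserved.

Let $\mathcal G$ be the set of coordinatewise nonincreasing, rational-valued functions on $\mathbb R^d$ that are constant on the cells of a finite rational grid. Each $g\in\mathcal G$ defines a *ranking*: $s\preceq s'$ if $g(s)>g(s')$, or if $g(s)=g(s')$ and $s^{(1)}\le s'^{(1)}$. Note that $s\le s'$ implies $s\preceq s'$. The *quantile* of $s$ for arm $i$ is $Q_i(s)=\mathbb P(s_i\preceq s)$. The variable $Q_i(s_i)$ is uniform on $(0,1]$.

A *policy* $\pi$ consists of a ranking for each arm and a deterministic decision tree whose plays lie in $\mathcal A$. When the tree probes arm $i$, it receives a number $U_i\in(0,1]$ and branches on $\lceil HU_i\rceil$, for some integer $H$ that may depend on $\pi$.

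Feed the tree independent uniform variables. This defines $q_i^\pi$, $z_i^\pi$, and $y_i^\pi(u)$ as in Table I, and an expected cost $c^\pi$. *These quantities do not depend on the unknown laws.* With $m_i^\pi=\int_0^1y_i^\pi$, we have
$$y_i^\pi\le q_i^\pi,\qquad\sum_i(z_i^\pi+m_i^\pi)=1.\tag{1}$$
If the tree is fed the true quantiles, its value is
$$\nu(\pi)=\sum_i\Big(z_i^\pi\mu_i+\mathbb E\big[r_i\,y_i^\pi(Q_i^\pi(s_i))\big]\Big)-c^\pi.\tag{2}$$

A policy is *monotone* if every $y_i^\pi$ is nonincreasing. In that case there are finitely many weights $w_u\ge0$, indexed by $u\in(0,1]$, with
$$y_i^\pi(\cdot)=\sum_uw_u\mathbb 1\{\cdot\le u\},\qquad\sum_uw_u\le q_i^\pi,\qquad\sum_uw_uu=m_i^\pi.\tag{3}$$
We use (3) to extend $y_i^\pi$ to all real arguments.

Let $\Pi$ be the countable set of monotone policies, and let $\nu^\Pi=\sup_{\pi\in\Pi}\nu(\pi)$. A *mixture* $\rho$ is a finitely supported distribution on $\Pi$. Quantities such as $q_i^\rho$ and $\nu(\rho)$ denote averages under $\rho$.

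*Lemma 1 (Monotone Policies Suffice):* Under Assumptions 1 and 2, $\nu^\Pi=\nu^*$.

The proof is in Appendix A.

## III. Related Works

### A. Bandits With Probes

Exact probes are studied in [1] for bounded rewards and in [3] for Bernoulli rewards. The closest model with noise is that of Lindståhl, Proutiere, and Johnsson [2]. There, one Bernoulli arm can be measured through a binary symmetric channel with a known error rate. They prove instance-dependent lower bounds, and match them for noiseless measurements. In our model the channel is unknown and nonparametric.

### B. Learning to Probe Adaptively

With known laws, adaptive probing includes Pandora's problem [4] and its NP-hard variant with nonobligatory inspection [5]. For unknown laws, Agarwal et al. [6] give a general reduction whose regret is linear in $K$. Liu et al. [7] obtain $\tilde O(\sqrt{KT})$ for Pandora's problem. Hu and Ghuge [8] and Zhuo and Nagarajan [9] extend this rate to strongly monotone problems with bounded objectives.

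In those results the payoff is a *known* function of the probed values, so only their distributions must be learned. Here the payoff function is unknown, and probing alone gives no information about it. Noisy observations under a linear model are considered for prophet inequalities in [10].

**TABLE II: Comparison With Prior Work**

| Work | Seen before pulling | Calibration | Regret |
|---|---|---|---|
| [1] | One reward | Known | $\tilde O(\sqrt{KT})$ |
| [7], [8], [9] | Adaptively chosen values | Known | $\tilde O(\sqrt{KT})$ |
| [11] | A scalar shared by two arms | Unknown, monotone | $\tilde\Theta(T^{2/3})$ |
| This work | Adaptively chosen independent signals | Unknown, monotone | $\tilde O(K^{1/D}T^{1-1/D})$ |

### C. Nonparametric Bandits and Statistics

Nonparametric contextual bandits are usually analyzed by estimating the reward functions locally [11], [12]. Our rate is instead that of empirical measures on monotone sets. For i.i.d. data, this rate changes at dimension two [13]. We show that it remains attainable with bandit feedback and adaptive probing.

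### D. Techniques

Monotone allocation probabilities, and the idea of preserving the distribution that a decision rule sees, come from mechanism design [14], [15]. The exact uniformity of randomized sequential ranks underlies conformal prediction [16]. Policy elimination with a minimax exploration distribution is due to Dudík et al. [17]. Our telescoping bound is related to bounds for feedback graphs [18] and to chaining with one-sided feedback [19]. The lower bound uses the moment-matching priors of [20].

## IV. The REP Algorithm

*Rank-based Elimination with Probes* (REP) maintains a set of active monotone policies. In each epoch it plays mixtures of active policies, estimates all their values, and discards the poor ones. We describe two tools first, and then the algorithm. The lemmas are proved in the appendices.

### A. Running a Policy on Ranks

The true quantiles are unknown, so REP keeps a *bag* $B_i$ of earlier signals for each arm. To *run a mixture* $\rho$, it draws $\pi\sim\rho$ afresh in each round. When $\pi$ probes arm $i$, the tree receives
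$$U_i=\frac{|\{s'\in B_i:s'\prec_i^\pi s_i(t)\}|+\xi}{|B_i|+1},\tag{4}$$
where $\xi$ is a fresh uniform variable on $(0,1]$. The signal $s_i(t)$ is then added to $B_i$. The *transcript* of the round consists of $\pi$, the play, and the numbers $U_i$ of the probed arms.

Let $p_{i,t}(s)$ be the average of $y_i^\pi(U_i)$ over $\pi\sim\rho$ and $\xi$, when $s_i(t)=s$ in (4). The agent can compute it from $B_i$.

*Lemma 2 (Exact Propensities):* Run a fixed mixture $\rho$ for $n$ rounds. Suppose the initial bags are independent i.i.d. samples from the $P_i$, of fixed and possibly zero sizes.

a) Condition on the earlier transcripts, all earlier variables of arm $i$, and $(s_i(t),r_i(t))$. Then arm $i$ is probed and pulled with probability $p_{i,t}(s_i(t))$, and pulled without a probe with probability $z_i^\rho$.

b) The number of probes of arm $i$ has law $\mathrm{Bin}(n,q_i^\rho)$.

c) The expected total net reward is at least $n\nu(\rho)-\sqrt{nK(1+\log n)}$.

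Part a) involves no approximation. Errors in the quantiles of the other arms do not accumulate along the decision tree, however deep it is.

### B. Multiscale Boxes

Set $\lambda=2^d\kappa$, $J=\lceil\log_2T\rceil$, and $L=\lceil100d\log T\rceil$. Epoch $k$ uses
$$n_k=KL^22^{kD},\qquad\epsilon_k=3d\lambda^2J^{d+1}2^{-k},\qquad G_k=dJ^{d+1}2^{k(D-1)}.\tag{5}$$
We drop the index $k$ within an epoch. Boxes are needed only when $n\le T$, which implies $k+1\le J$.

A *block* is a product of $d$ intervals of the form $(2^{-l},2^{1-l}]$ with $l\in[J]$. For $0\le\ell\le k$, dividing every side of a block into $2^\ell$ equal half-open intervals gives the *boxes of depth $\ell$*. Such a box $C$ has weight $\theta_C=2^{\ell-k}$. If $\ell\ge1$, its *parent* is the box of depth $\ell-1$ that contains it.

Let $h:(0,1]^d\to[0,1]$ be coordinatewise nonincreasing. Write $h(C)$ for its value at the upper corner of $C$, which is its minimum on $C$. Define
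$$a_h(C)=h(C)-h(\text{parent of }C)\ge0,$$
with $a_h(C)=h(C)$ for a block. Both $h(C)$ and $a_h(C)$ are linear in $h$.

Call a law $P$ on $(0,1]^d$ *regular* if its density is at most $\lambda$ and $P((0,x])\ge\lambda^{-1}\prod_jx^{(j)}$ for all $x$.

*Lemma 3 (Box Decomposition):* Let $k+1\le J$, and let $h$ be as above.

a) Let $P$ be regular and let $\Lambda\le P$ be a nonnegative measure. If $|\hat\Lambda(C)-\Lambda(C)|\le\theta_CP(C)+e_C$ for all boxes, then
$$\Big|\sum_Ca_h(C)\hat\Lambda(C)-\int h\,d\Lambda\Big|\le\epsilon\int h\,dP+\frac{\lambda d}T+\sum_Ca_h(C)e_C.$$

b) We have
$$\sum_C\frac{a_h(C)}{\theta_C}\le G,\qquad\sum_C\frac{a_h(C)}{\theta_C(nh(C)+1)}\le\frac{G\log(1+n)}n.$$

The leading error in part a) is proportional to $\int h\,dP$. Since only one arm is pulled, these errors will sum to $O(\epsilon)$ over all arms. The second bound in part b) says that a mixture collects enough data to evaluate itself.

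### C. The Epochs

Let $k_0$ be the least $k\ge0$ with $\epsilon_k\le1/8$. The initial active set is
$$\Pi_{k_0}=\{\pi\in\Pi:c^\pi\le1+\min_ac(a)\}.$$
Algorithm 1 summarizes REP, which stops after $T$ rounds.

**Algorithm 1** REP

```
for k = k0, k0+1, ... do
    1. Choose ρ' by (6) and run it for n rounds from empty bags
    2. Build a grid and the functions h from the collected signals
    3. Choose ρ by (9) and run it for n rounds from reserved bags
    4. Estimate the value of every active policy by (10)
    5. Keep the policies within 17ε of the best estimate
end for
```

*Step 1 (Collecting signals).* Choose a mixture $\rho'$ on $\Pi_k$ such that
$$\sum_i\frac{q_i^\pi}{nq_i^{\rho'}+1}\le\frac{2K}n\quad\text{for all }\pi\in\Pi_k.\tag{6}$$
Run it for $n$ rounds from empty bags. Let $N_i=\lfloor nq_i^{\rho'}/6\rfloor$, and call arm $i$ *rare* if $N_i<L$. For every other arm, split its first $3N_i$ signals from this step into three consecutive groups of size $N_i$. If there are too few signals, REP *aborts* and plays arbitrarily from then on.

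*Step 2 (Lower bounds on the propensities).* For a rare arm, set $h_i^\pi=0$. For any other arm, put
$$M_i=\lfloor N_i/L\rfloor,\qquad\beta_i=4\lambda GL/N_i.$$
Take the first $M_iL-1$ signals of the first group. In each coordinate, cut at the order statistics of ranks $L,2L,\dots,(M_i-1)L$. This gives $M_i$ *bins* per coordinate, closed on the right, and hence *cells* indexed by $v\in[M_i]^d$.

The *cube* of cell $v$ is $\prod_j((v_j-1)/M_i,v_j/M_i]$. To each signal, attach a point $X_i$ drawn uniformly from the cube of its cell. Let $\tilde P_i$ be the law of $X_i$, given the cells.

Let $F_i(C)$ be the fraction of the second group whose attached point lies in box $C$. A set $A$ of signals is a *lower set* if $s'\le s\in A$ implies $s'\in A$. For such a set, let $h_A$ be the indicator of the union of the cubes whose cells are contained in $A$. This function is nonincreasing, and we put
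$$\hat P_i(A)=\sum_Ca_{h_A}(C)F_i(C).$$

For a policy $\pi$ and a cell $v$, let $A_{i,v}^\pi$ be the lower set of all $s$ such that $s\preceq_i^\pi s'$ for some $s'$ in cell $v$. Define
$$\bar Q_i^\pi(v)=\beta_i+\frac{1+\epsilon}{1-\epsilon}\max_{v'\le v}\big(\hat P_i(A_{i,v'}^\pi)+\beta_i\big),\tag{7}$$
$$h_i^\pi(x)=y_i^\pi\big(\bar Q_i^\pi(v)\big)\quad\text{for }x\text{ in the cube of }v.\tag{8}$$
The function $h_i^\pi$ is nonincreasing. Write $a_i^\pi=a_{h_i^\pi}$.

*Step 3 (Collecting rewards).* Choose a mixture $\rho$ of at most $T^{d+3}$ policies in $\Pi_k$ such that, for all $\pi\in\Pi_k$,
$$\sum_i\left(\frac{2^kz_i^\pi}{nz_i^\rho+1}+\sum_C\frac{a_i^\pi(C)}{\theta_C(nh_i^\rho(C)+1)}\right)\le\frac{2KGL}n.\tag{9}$$
Run it for $n$ rounds. The third groups, which have not been used in Step 2 or in choosing $\rho$, serve as the initial bags. Rare arms start with empty bags.

*Step 4 (Estimation).* Summing over the rounds of Step 3, set
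$$\hat\mu_i=\min\Big\{1,\ \frac1n\sum_t\frac{r_i(t)\,\mathbb 1\{i\text{ pulled, not probed}\}}{z_i^\rho}\Big\},$$
$$\hat\Lambda_i(C)=\min\Big\{1,\ \frac1n\sum_t\frac{r_i(t)\,\mathbb 1\{i\text{ probed and pulled},\ X_i(t)\in C\}}{\max\{p_{i,t}(s_i(t)),\,h_i^\rho(C)\}}\Big\}.$$
These estimates are defined to be zero if $z_i^\rho=0$ or $h_i^\rho(C)=0$, respectively. Then put
$$\hat\nu(\pi)=\sum_i\Big(z_i^\pi\hat\mu_i+\sum_Ca_i^\pi(C)\hat\Lambda_i(C)\Big)-c^\pi.\tag{10}$$

*Step 5 (Elimination).* Let $\Pi_{k+1}=\{\pi\in\Pi_k:\hat\nu(\pi)\ge\sup_{\Pi_k}\hat\nu-17\epsilon\}$.

*Lemma 4 (Existence of the Mixtures):* The mixtures required in Steps 1 and 3 always exist, and they can be taken to have rational weights.

REP takes the first valid rational mixture in a fixed enumeration, so its choices are measurable.

### D. Expected Regret Upper Bound

Whether an arm is probed in a round does not depend on its own current signal. We may thus represent Step 1 by giving each arm an independent infinite i.i.d. sequence of signal–reward pairs, of which one is read at each probe. *Idealized REP* is handed the first $3N_i$ signals of this sequence whether or not they were read. It agrees with REP unless REP aborts.

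*Lemma 5 (Uniform Accuracy):* Let Assumption 2 hold. Consider an epoch of idealized REP with $n\le T$, run to its end. Given the earlier epochs, with probability at least $1-T^{-4}$ all the required signals were read and
$$|\hat\nu(\pi)-\nu(\pi)|\le8\epsilon\quad\text{for all }\pi\in\Pi_k.$$

*Theorem 6 (Expected Regret Upper Bound):* Let the arms be independent and let Assumption 2 hold. For every set of plays $\mathcal A$, all costs in $[0,K]$, and all $T\ge K\ge2$, REP satisfies
$$T\nu^\Pi-\mathbb E\sum_{t=1}^Tr(t)\le C_{d,\kappa}\,K^{1/D}T^{1-1/D}(\log T)^{d+2},$$
where $C_{d,\kappa}$ depends only on $d$ and $\kappa$. If Assumption 1 also holds, the left side equals $R_T$. In particular, for $d=1$, independence and Assumption 1 give
$$R_T=O\big(\sqrt{KT}\log^3T\big).$$

*Proof:* At most $T$ epochs start. So the conclusion of Lemma 5 holds in all epochs with $n_k\le T$, except with probability at most $T^{-3}$. Net rewards lie in $[-K,1]$. Hence the expected rewards of REP and idealized REP differ by at most $T(K+1)T^{-3}\le1$, and it suffices to analyze the latter.

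Let $c_{\min}=\min_ac(a)$. A fixed cheapest play is a monotone policy, so $-c_{\min}\le\nu^\Pi\le1-c_{\min}$. Policies outside $\Pi_{k_0}$ have value below $-c_{\min}$. Thus $\sup_{\Pi_{k_0}}\nu=\nu^\Pi$, and every active policy has gap $\nu^\Pi-\nu(\pi)\le2$.

Suppose that $\sup_{\Pi_k}\nu=\nu^\Pi$ and that the estimates are $8\epsilon_k$-accurate. Every policy in $\Pi_k$ with gap at most $\epsilon_k$ survives Step 5, so the supremum is preserved. Every survivor has gap at most $(17+16)\epsilon_k=66\epsilon_{k+1}$. Also $\epsilon_{k_0}>1/16$. By induction, outside the failure event, all policies played in epoch $k$ have gap at most $66\epsilon_k$.

Apply Lemma 2c) to Step 1 given the earlier epochs. Apply it to Step 3 given also the first two groups and their attached points. The third groups are independent of this information, as the lemma requires. With $n_k'=\min(n_k,T)$, the quantity to be bounded is at most
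$$2+\sum_{k\text{ started}}\Big(132\,n_k'\epsilon_k+2\sqrt{n_k'KL}\Big).$$
By (5), $\epsilon_k=3d\lambda^2J^{d+1}(KL^2/n_k)^{1/D}$. The $n_k$ grow geometrically, and at most one started epoch has $n_k>T$. The sum is therefore
$$O\Big(J^{d+1}(KL^2)^{1/D}T^{1-1/D}+\sqrt{KTL}\Big).$$
The bound follows because $D\ge2$ and $K\le T$. Lemma 1 gives the statement about $R_T$. □

### E. Expected Regret Lower Bound

*Theorem 7 (Lower Bound on Expected Regret):* Consider the single-probe rules with cost $c\in[0,1/8]$. There are positive constants $b$, $b_d$, and $T_d$ with the following property. In each case below, every algorithm has the stated regret on some instance with independent arms that satisfies Assumptions 1 and 2 with $\kappa=1$.

a) If $d\ge1$ and $T\ge K\ge2$, then $R_T\ge b\sqrt{KT}$.

b) If $d\ge3$, $K\ge20$, and $T\ge\max\{T_d,K\log^5T\}$, then
$$R_T\ge b_d\,K^{1/d}T^{1-1/d}/\log T.$$

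For $K\le T<K\log^5T$, part a) already matches Theorem 6 up to logarithmic factors. So under these rules the minimax regret is $\tilde\Theta(K^{1/D}T^{1-1/D})$ for all $T\ge K\ge20$. If $d\le2$, this holds for all $T\ge K\ge2$.

*Proposition 8 (Role of the Assumptions):* Let $K=2$, with one free probe per round. In each case below the other assumptions are kept, and every algorithm has the stated regret on some instance.

a) Without Assumption 1, $R_T\ge T/8$ for $d=1$.

b) Without Assumption 2, $R_T\ge T/8$ for $d=2$.

c) If the two arms may share their signal, $R_T\ge T^{(d+1)/(d+2)}/(64d)$ for every $d$.

Both results are proved in Appendix F. Part c) is the standard construction for nonparametric bandits [11], [12], included for comparison.

### F. Discussion of the Results

With one or two scores per probe, unknown calibration costs at most logarithmic factors in minimax regret. Independence is essential for this. The exponent of $T$ is $1-1/\max(d,2)$ for independent signals, and at least $1-1/(d+2)$ for a shared signal.

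Assumption 1 is used only to identify the benchmark. Even if the predictors are misleading on some range of scores, REP competes with the best monotone policy at the same rate.

The model also covers a choice among probes of different quality and cost, provided that at most one is applied to an arm in a round. Make one copy of the arm for each probe type, and let each play in $\mathcal A$ involve at most one copy. The other copies are not observed in that round, so the copies may be taken to be independent. Theorem 6 then applies with $K$ equal to the total number of copies.

## V. Concluding Remarks

We determined, up to logarithmic factors, the minimax regret of bandits with independent arms and monotone imperfect probes, under bounded dependence among the scores of an arm (and for $K\ge20$ when $d\ge3$). The upper bound does not grow with the number of probes per round.

Several questions remain. REP optimizes over a large policy class, and its constants are large. Exact planning is NP-hard in general [5], but an algorithm that is efficient given a planning oracle would be valuable. We have not determined the logarithmic factors or gap-dependent rates. Finally, our probes return all $d$ scores of an arm together. Buying them one at a time requires learning their conditional laws, which our analysis does not cover.

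## Appendix A: Proof of Lemma 1

Clearly $\nu^\Pi\le\nu^*$. For the converse, fix $\eta>0$.

Average $f_i$ over the cells of a finite rational grid, with respect to $\bigotimes_jP_i^{(j)}$. Intervals of zero marginal mass are first merged with a neighbor. Since the measure is a product, the cell averages are nonincreasing. As the grid is refined, they converge to $f_i$ in $L^1$ of the product measure, and hence in $L^1(P_i)$ by Assumption 2. Rounding gives $g_i\in\mathcal G$ with $\mathbb E|f_i(s_i)-g_i(s_i)|\le\eta$.

Rank arm $i$ by $g_i$. Then $g_i(s_i)$ is almost surely a nonincreasing step function of $Q_i(s_i)$. For large $H$, this function is within $\eta$ in $L^1$ of a function $\psi_i$ that takes strictly decreasing values $\psi_{i,1}>\dots>\psi_{i,H}$ on the intervals $((l-1)/H,l/H]$. Replacing each payoff $f_i(s_i)$ by $\psi_i(Q_i(s_i))$ changes the value of any strategy by at most $2K\eta$.

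The arms are independent. So backward induction for the new payoffs gives an optimal deterministic tree that uses only the indices $\lceil HQ_i(s_i)\rceil$. Let $y_{i,l}$ be the value of its function $y_i$ on interval $l$.

Suppose that $y_{i,l}<y_{i,l'}$ for some $l<l'$. Swap the labels $l$ and $l'$ of arm $i$ before passing them to the tree. The joint law of the labels is unchanged. So are the expected cost, the payoff from the other arms, and the payoff from pulling arm $i$ unprobed. The remaining payoff increases by
$$(\psi_{i,l}-\psi_{i,l'})(y_{i,l'}-y_{i,l})/H>0,$$
which contradicts optimality. The policy is therefore monotone, and its true value is at least $\nu^*-4K\eta$. □

## Appendix B: Proof of Lemma 2

Fix a set $\mathcal H\subseteq[K]$ of *hidden* arms. Let $\mathcal F_t$ be generated by the transcripts before round $t$ and by all variables of the non-hidden arms before round $t$, including their initial bags. Bags are regarded as unordered.

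*Claim:* Given $\mathcal F_t$, the hidden bags are independent i.i.d. samples of their current sizes.

This holds initially. Assume it at time $t$, and condition also on the drawn policy and the round-$t$ variables of the non-hidden arms. For every $j\in\mathcal H$, probed or not, define $U_j$ by (4) and put $B_j^+=B_j\cup\{s_j(t)\}$.

The triples $(B_j,B_j^+,U_j)$ are independent over $j\in\mathcal H$. Given $B_j^+$, each of its elements is equally likely to be the new signal. Hence $U_j$ is uniform and independent of $B_j^+$.

For $\mathcal S\subseteq\mathcal H$, consider the event that the probed hidden arms are exactly $\mathcal S$. This event, and the transcript on it, are determined by $(U_j)_{j\in\mathcal S}$. That vector is independent of
$$\big((B_j^+)_{j\in\mathcal S},\ (B_j)_{j\in\mathcal H\setminus\mathcal S}\big),$$
which is the collection of updated bags on this event. The claim follows.

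*Part a).* Take $\mathcal H=[K]\setminus\{i\}$. Given $\mathcal F_t$, the drawn policy, and the current variables of arm $i$, the inputs $(U_j)_{j\ne i}$ are independent and uniform. The two probabilities are therefore $y_i^\pi(U_i)$ and $z_i^\pi$. Average over $\pi$ and $\xi$.

*Part b).* Take $\mathcal H=[K]$. Given the earlier transcripts, arm $i$ is probed with probability $q_i^\rho$.

*Part c).* Again take $\mathcal H=[K]$, and condition on $\mathcal F_t$ and the drawn policy $\pi$. The triples $(U_i,s_i(t),r_i(t))$ are independent across arms. So the expected net reward is given by (2), with $U_i$ in place of $Q_i^\pi(s_i)$.

Let $b_i=|B_i|$. For a threshold $u$, the number $Y$ of signals in $B_i^+$ with quantile at most $u$ has law $\mathrm{Bin}(b_i+1,u)$. Almost surely, $Q_i^\pi(s_i(t))\le u$ if and only if $U_i\le Y/(b_i+1)$. Since $U_i$ is uniform and independent of $Y$,
$$\mathbb P\big(\mathbb 1\{U_i\le u\}\ne\mathbb 1\{Q_i^\pi(s_i(t))\le u\}\big)=\mathbb E\Big|\frac Y{b_i+1}-u\Big|\le\sqrt{\frac u{b_i+1}}.$$
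By (3), (1), and two applications of Cauchy–Schwarz, the loss relative to $\nu(\pi)$ is at most
$$\sum_i\sqrt{\frac{q_i^\pi m_i^\pi}{b_i+1}}\le\sqrt{\sum_i\frac{q_i^\pi}{b_i+1}}.$$
Here $q_i^\pi$ is the conditional probability that $b_i$ increases by one. So for each arm, the expected sum of $q_i^\pi/(b_i+1)$ over the rounds is at most $1+\log n$. Jensen's inequality and Cauchy–Schwarz over the rounds complete the proof. □

## Appendix C: Proof of Lemma 3

Fix a block $W=\prod_j(x^{(j)},2x^{(j)}]$, of volume $|W|=\prod_jx^{(j)}$. Index its boxes of depth $\ell$ by $[2^\ell]^d$. A *chain* is a maximal sequence $C_1,C_2,\dots$ of these boxes whose indices increase by $(1,\dots,1)$. The chains partition the boxes. Each starts at an index with some coordinate equal to $1$, so there are at most $d2^{\ell(d-1)}$ chains.

*Part a).* Let $h_\ell$ equal $h(C)$ on each box $C$ of depth $\ell$, and zero outside the blocks. Put $h_{-1}=0$. Then $h_k=\sum_Ca_h(C)\mathbb 1_C\le h$.

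Every point of $C_l$ is coordinatewise below every point of $C_{l+1}$. So the oscillations of $h$ on the boxes of a chain sum to at most $\sup_Wh$. Moreover, $h\ge\sup_Wh$ on $(0,x]$, and regularity gives $|W|\sup_Wh\le\lambda\int h\,dP$. Hence
$$\int_W(h-h_\ell)\,dP\le\lambda|W|2^{-\ell d}\cdot d2^{\ell(d-1)}\sup_Wh\le d\lambda^22^{-\ell}\int h\,dP.\tag{11}$$
Applying (11) at depth $\ell-1$, or trivially if $\ell=0$, we obtain
$$\sum_{C\subseteq W\text{ of depth }\ell}a_h(C)P(C)=\int_W(h_\ell-h_{\ell-1})\,dP\le2d\lambda^22^{-\ell}\int h\,dP.\tag{12}$$

The error in part a) is at most
$$\int(h-h_k)\,dP+\sum_Ca_h(C)\big(\theta_CP(C)+e_C\big).$$
There are $J^d$ blocks, and the region outside them has mass at most $\lambda d/T$. By (11) and (12), the error is thus at most
$$\frac{\lambda d}T+d\lambda^2J^d2^{-k}\big(1+2(k+1)\big)\int h\,dP+\sum_Ca_h(C)e_C.$$
Since $k+1\le J$, this proves part a).

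*Part b).* Along a chain, put $x_l=h(C_l)$, and put $x_l=0$ after its last box. The upper corner of the parent of $C_l$ is at most the upper corner of $C_{l+1}$, whenever that box exists. So $a_h(C_l)\le x_l-x_{l+1}$ for every box of the chain. It follows that $\sum_la_h(C_l)\le1$ and
$$\sum_l\frac{a_h(C_l)}{nx_l+1}\le\frac1n\sum_l\log\frac{nx_l+1}{nx_{l+1}+1}\le\frac{\log(1+n)}n.$$
Finally, the total of $1/\theta_C$ over all chains of all depths in all blocks is at most
$$J^d\sum_{\ell=0}^kd2^{\ell(d-1)}2^{k-\ell}\le dJ^{d+1}2^{k(D-1)}=G.\qquad\square$$

## Appendix D: Proof of Lemma 4

For (6), represent a policy by the vector $(q_i^\pi)_i$. For (9), represent it by $(z_i^\pi,h_i^\pi(C))_{i,C}$. In either case, let $\mathcal V$ be the closed convex hull of the vectors of the active policies. This set is compact and finite-dimensional.

The left side of the required inequality is a continuous function $\Phi(w,w')$ on $\mathcal V^2$, where $w$ represents $\pi$ and $w'$ the mixture. It is linear in $w$. It is convex in $w'$, because its numerators are nonnegative on $\mathcal V$.

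For (6), $\Phi(w,w)\le K/n$. For (9), note that an average of nonincreasing functions is nonincreasing. So Lemma 3b) and continuity give
$$\Phi(w,w)\le K\big(2^k+G\log(1+n)\big)/n\le KGL/n.$$
The minimax theorem for continuous concave–convex functions on compact convex sets [22] yields
$$\min_{w'}\max_w\Phi(w,w')=\max_w\min_{w'}\Phi(w,w')\le\max_w\Phi(w,w).$$

The right sides of (6) and (9) are twice these bounds. By uniform continuity, the minimizer may therefore be replaced by a nearby finite mixture. Carathéodory's theorem reduces its support to the dimension plus one, and its weights can then be made rational.

When $n\le T$, the number of boxes is at most $2J^d2^{kd}\le T^{d+1}$. So the support in (9) has size at most $K(T^{d+1}+1)+1\le T^{d+3}$. □

## Appendix E: Proof of Lemma 5

*Fact 9 (Bernstein-Type Inequality):* Let $Z_1,\dots,Z_n\in[0,1]$ be adapted, with conditional means $\bar Z_t$. For fixed $\theta\in(0,1]$, with probability at least $1-2e^{-L}$,
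$$\Big|\sum_t(Z_t-\bar Z_t)\Big|\le\theta\sum_t\bar Z_t+\frac L\theta.$$

Indeed, $e^x\le1+x+x^2$ on $[-1,1]$, and the conditional variance of $Z_t$ is at most $\bar Z_t$. So $\exp(\pm\theta\sum(Z_t-\bar Z_t)-\theta^2\sum\bar Z_t)$ is a supermartingale, and Markov's inequality applies.

### A. The Good Event

We require the following events. The first four concern the arms that are not rare.

**(E0)** Arm $i$ is probed at least $3N_i$ times in Step 1.

By Lemma 2b) and the Chernoff bound, this fails with probability at most $e^{-nq_i^{\rho'}/8}\le e^{-3L/4}$.

**(E1)** Every bin has marginal mass in $[1/(2M_i),2/M_i]$.

This is trivial if $M_i=1$. Otherwise, by exchangeability of uniform spacings, the mass of a bin is distributed as the $L$th smallest of $M_iL-1$ uniform variables. It is at most $x$ with probability $\mathbb P(\mathrm{Bin}(M_iL-1,x)\ge L)$. Chernoff bounds give failure probability at most $2e^{-L/6}$ per bin.

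**(E2)** For all boxes, $|F_i(C)-\tilde P_i(C)|\le\theta_C\tilde P_i(C)+L/(\theta_CN_i)$.

This is Fact 9, given the first group.

**(E3)** In every round of Step 3, for every $\pi$ in the support of $\rho$ and every cell $v$,
$$|B_i\cap A_{i,v}^\pi|\le(1+\epsilon)|B_i|\,P_i(A_{i,v}^\pi)+L/\epsilon.$$

Condition on the first two groups and their attached points, which determine $\rho$ and the cells. The third group, followed by the signals probed in Step 3, is an initial segment of an i.i.d. sequence. Apply Fact 9 to each of the $n$ possible bag sizes.

**(E4)** The conclusion of Fact 9 holds for the summands of $\hat\mu_i$ multiplied by $z_i^\rho$, with $\theta=2^{-k}$. It also holds for the summands of $\hat\Lambda_i(C)$ multiplied by $h_i^\rho(C)$, with $\theta=\theta_C$.

Only nonzero multipliers are considered, and the rescaled summands lie in $[0,1]$. Here we condition as in (E3) and use the filtration of Lemma 2a).

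There are at most $dT^2$ bins. Events (E2)–(E4) use Fact 9 at most $4T^{2d+5}$ times. Since $L\ge100d\log T$, the total failure probability is at most $T^{-4}$.

Assume (E0)–(E4) from now on. In Subsections B and C we fix an arm that is not rare and omit its index.

### B. Accuracy of the Quantile Bounds

By (E1) and Assumption 2, each cell has mass at most $\lambda M^{-d}$. Also $\tilde P((0,x])\ge\lambda^{-1}\prod_jx^{(j)}$ at the corners of the cubes. Both sides of this inequality are multilinear on each cube, so it holds everywhere. Thus $\tilde P$ is regular.

Let $A$ be a lower set of signals. If cell $v+(1,\dots,1)$ meets $A$, then cell $v$ is contained in $A$. So each diagonal chain of cells has at most one cell that meets $A$ without being contained in it. There are at most $dM^{d-1}$ such chains, and $M\ge N/(2L)$. Therefore
$$0\le P(A)-\int h_A\,d\tilde P\le\frac{\lambda d}M\le\frac\beta2.\tag{13}$$
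By Lemma 3, (E2), and (13), simultaneously for all measurable lower sets,
$$|\hat P(A)-P(A)|\le\epsilon P(A)+\frac{\lambda d}T+\frac{GL}N+\frac\beta2\le\epsilon P(A)+\beta.$$
Substitute this in (7). Since $A_v^\pi$ increases with $v$ and $\epsilon\le1/8$, for every policy and cell,
$$(1+\epsilon)P(A_v^\pi)+\beta\le\bar Q^\pi(v)\le(1+4\epsilon)P(A_v^\pi)+4\beta.\tag{14}$$

### C. Consequences for the Functions $h^\pi$

Let $s$ be a signal in cell $v$, and let $x$ be in the cube of $v$. For $\pi$ in the support of $\rho$, (E3) bounds the rank (4) of $s$ in Step 3 by
$$(1+\epsilon)P(A_v^\pi)+\frac{L/\epsilon+1}N\le\bar Q^\pi(v).$$
Here we used (14) and $1/\epsilon\le2^k\le G$. Since $y^\pi$ is nonincreasing,
$$p_t(s)\ge h^\rho(x)\quad\text{in every round of Step 3.}\tag{15}$$

Now let $\pi$ be any monotone policy. We have $Q^\pi(s)\le P(A_v^\pi)\le\bar Q^\pi(v)$, and so
$$y^\pi(Q^\pi(s))\ge h^\pi(x).\tag{16}$$

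To bound the average difference in (16), fix $u\in(0,1]$ and put $u'=(u-4\beta)/(1+4\epsilon)$. If $u'>0$, the lower set $A=\{Q^\pi\le u'\}$ has mass $u'$. Any cell $v$ contained in $A$ has $A_v^\pi\subseteq A$, and hence $\bar Q^\pi(v)\le u$ by (14).

By (13), the cells with $\bar Q^\pi(v)\le u$ therefore have total mass at least $u-4\epsilon u-5\beta$. This bound is trivial if $u'\le0$. Summing with the weights in (3) gives
$$0\le m^\pi-\int h^\pi\,d\tilde P\le4\epsilon m^\pi+5\beta q^\pi.\tag{17}$$

### D. Accuracy of the Value Estimates

For an arm that is not rare, define the measure $\Lambda_i(C)=\mathbb E[r_i\mathbb 1\{X_i\in C\}]$, so that $\Lambda_i\le\tilde P_i$.

If $X_i(t)\in C$, then (15) gives $p_{i,t}(s_i(t))\ge h_i^\rho(C)$. By Lemma 2a), the rescaled summands of $\hat\Lambda_i(C)$ in (E4) thus have conditional mean exactly $h_i^\rho(C)\Lambda_i(C)$. Hence
$$|\hat\Lambda_i(C)-\Lambda_i(C)|\le\theta_C\tilde P_i(C)+\frac{2L}{\theta_C(nh_i^\rho(C)+1)}.\tag{18}$$
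This follows from (E4) when $nh_i^\rho(C)\ge1$. Otherwise the right side exceeds one and the bound is trivial. In the same way, for every arm,
$$|\hat\mu_i-\mu_i|\le\epsilon+\frac{2L\,2^k}{nz_i^\rho+1}.\tag{19}$$

Combine Lemma 3a) with (16), (17), and (18). For an arm that is not rare, the error in estimating $\mathbb E[r_i\,y_i^\pi(Q_i^\pi(s_i))]$ is at most
$$5\epsilon m_i^\pi+5\beta_iq_i^\pi+\frac{\lambda d}T+2L\sum_C\frac{a_i^\pi(C)}{\theta_C(nh_i^\rho(C)+1)}.$$
For such an arm $nq_i^{\rho'}+1\le7N_i$, so $5\beta_i\le140\lambda GL/(nq_i^{\rho'}+1)$. For a rare arm the estimate is zero, and the error is at most $q_i^\pi\le7Lq_i^\pi/(nq_i^{\rho'}+1)$.

Sum over the arms, and use (1), (6), (9), and (19). For every $\pi\in\Pi_k$,
$$|\hat\nu(\pi)-\nu(\pi)|\le5\epsilon+\frac{K\lambda d}T+\frac{4KGL^2}n+\frac{280\lambda KGL}n.$$
By (5), $KGL^2/n=\epsilon/(3\lambda^2)$. Since $n\le T$, $\lambda\ge2$, and $L\ge70$, each of the last three terms is at most $\epsilon$. □

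## Appendix F: Proofs of the Lower Bounds

### A. Proof of Theorem 7

For part a), let the signals be uniform on $[0,1]^d$ and independent of Bernoulli rewards. Probes are then useless. The claim is the classical $\Omega(\sqrt{KT})$ minimax bound for $K$ Bernoulli arms with $T\ge K\ge2$ [21].

For part b), we use the following result.

*Fact 10 ([20, Lemma 1]):* For every positive even integer $p$, there are symmetric laws $\gamma_0,\gamma_1$ on $[-1,1]$ with equal moments up to order $p$ such that
$$\int|x|\,d\gamma_1-\int|x|\,d\gamma_0=2\delta_p.$$
Here $\delta_p$ is the error of the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $p$. By Bernstein's theorem, also recalled in [20], $p\delta_p$ is bounded below by a positive constant.

*Construction.* Let $n=\lceil8T/K\rceil$, so that $8\le n\le T/2$. Let $M$ be the least odd integer with $M^d\ge n$. Put $p=2\lceil\log_2n\rceil$ and $\delta=\delta_p$. With $\alpha=\int x_+\,d\gamma_0$, symmetry gives $\int x_+\,d\gamma_1=\alpha+\delta$.

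The signals are uniform on $[0,1]^d$, which we divide into equal cells indexed by $v\in[M]^d$. The *level* of a cell is $|v|=\sum_jv_j$. The sizes of the levels are symmetric and unimodal about the middle level $d(M+1)/2$. So the fraction $w$ of cells in the middle level satisfies
$$1/(dM)\le w\le1/M\le1/3.$$

Given the signal, the reward of arm $i$ is Bernoulli. Its mean is $1$ below the middle level, $0$ above it, and $(1+x_{i,v})/2$ on a middle cell $v$. Both assumptions hold, with $\kappa=1$, for all parameters $x_{i,v}\in[-1,1]$.

Under the prior $\mathbb P_0$, all the $x_{i,v}$ are independent with law $\gamma_0$. Under $\mathbb P_j$, those of arm $j$ have law $\gamma_1$ instead.

*The gap.* Call an instance drawn from $\mathbb P_j$ *typical* if, for each arm, the averages of $x_{i,v}$ and of $(x_{i,v})_+$ over the middle cells are within $\delta/20$ of their expectations. By Hoeffding's inequality, this fails with probability at most $4K\exp(-wM^d\delta^2/800)$. We have
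$$wM^d\ge n^{2/3}/d\ge(\log T)^{10/3}/d,\qquad\delta=\Omega(1/\log T).$$
So the failure probability is at most $1/8$ for $T\ge T_d$.

In a typical instance, every $\mu_i$ is within $w\delta/40$ of $1/2$. Put
$$V=\frac34-\frac w4+\frac{w\alpha}2-c\ \ge\ \frac12.$$
Probing arm $i$ and then acting optimally earns $\mathbb E\max\{f_i(s_i),\max_{l\ne i}\mu_l\}-c$. This is within $w\delta/20$ of $V$ if $i\ne j$. It is within $w\delta/20$ of $V+w\delta/2$ if $i=j$. Pulling without a probe earns at most $V+w\delta/40$. So every round in which arm $j$ is not probed has conditional expected regret at least $2w\delta/5$.

*Indistinguishability.* Reveal both the signal and the reward of each arm that is probed or pulled, and call this one *sample* of the arm. There are at most two samples per round. Under $\mathbb P_0$, some arm $j$ is therefore sampled at most $2T/K$ times in expectation. Let $E$ be the event that it is sampled fewer than $n$ times. By Markov's inequality, $\mathbb P_0(E)\ge3/4$.

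Generate the sequence of samples of each arm in advance. The first $n$ signals of arm $j$ put more than $p$ points in some cell with probability at most
$$M^d\binom n{p+1}M^{-d(p+1)}\le\frac n{(p+1)!}\le\frac18.$$
Otherwise, given these signals, the likelihood of the rewards is a product over cells of polynomials of degree at most $p$ in $x_{j,v}$. Its average is the same under both priors.

The event $E$ is determined by these $n$ samples, the samples of the other arms, and the agent's randomness. Hence $\mathbb P_j(E)\ge5/8$.

With $\mathbb P_j$-probability at least $1/2$, the instance is thus typical and arm $j$ is unprobed in at least $T/2$ rounds. The conditional expected regret of every round is nonnegative in every instance. So the regret averaged over $\mathbb P_j$ is at least $w\delta T/10$. Since $M\le3n^{1/d}$, this is at least $b_dK^{1/d}T^{1-1/d}/\log T$. □

### B. Proof of Proposition 8

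*Part a).* Let arm 2 have a constant signal and constant reward $1/2$. Let the signal of arm 1 be uniform on $[0,1]$, divided into $4T$ equal intervals. The reward of arm 1 is a bit attached to the interval, and these bits are drawn independently and fairly before play begins.

Averaged over the bits, $\nu^*\ge3/4$. In any round, the current interval has occurred before with probability at most $1/4$. If it has not, the agent earns $1/2$ on average. So the agent earns at most $5/8$ per round.

*Part b).* Use the same example, with the signal $s$ replaced by $(s,-s)$. Extend $f_1$ by $1$ below the antidiagonal and by $0$ above it. Assumption 1 then holds.

*Part c).* Let both arms share a uniform signal on $[0,1]^d$. Divide the cube into $M^d$ equal cells, where $M=\lceil T^{1/(d+2)}\rceil$, and put $\Delta=1/(8dM)$. On cell $v$, take conditionally independent Bernoulli rewards with means
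$$f_2=\tfrac34-2\Delta|v|,\qquad f_1=f_2+\omega_v\Delta,$$
where the $\omega_v$ are independent fair signs. Both functions are nonincreasing, with values in $[1/4,3/4]$.

Even with full feedback, flipping one sign changes the law of $T$ rounds by a Kullback–Leibler divergence of at most $TM^{-d}\cdot64\Delta^2/3\le1/3$. By Pinsker's inequality, the total variation distance is below $1/2$. Averaged over the signs, the agent therefore pulls the worse arm with probability at least $1/4$ in every round. Its regret is at least $T\Delta/4\ge T^{(d+1)/(d+2)}/(64d)$. □
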